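# Fractal and Universal Solutions of Polynomial Persuasion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how irregular the solution of a moment persuasion problem can be when the prior is uniform and all other primitives are polynomials. For a scalar state and a payoff that depends on finitely many posterior moments, we prove three results:

1. For every integer $\nu\ge2$ and every real $s\in[1,\nu)$, some polynomial payoff whose Hessian has at most $\nu$ nonnegative eigenvalues has a unique optimal design, and the induced actions fill a set of Hausdorff dimension $s$.
2. A uniquely optimal distribution of actions never has a dimension strictly between $0$ and $1$.
3. For each $k$, a single polynomial family of payoffs with $k+3$ real parameters is universal. Every probability measure on $[0,1]^k$ is the image, under a fixed polynomial map, of the unique optimal distribution of actions for some member of the family.

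When the state is uniform on a cube of sufficiently high dimension, non-integer dimensions and universality (with a semialgebraic map) also occur for quadratic payoffs, and without randomization.

## 1 Introduction

We study the regularity of solutions to the persuasion problem of Kamenica and Gentzkow (2011). A sender commits to a signal about a state $\omega$, the receivers play $a=E[g(\omega)\mid\text{signal}]$, and the sender obtains $W(a)$.

Malamud, Cieslak and Schrimpf (2021), henceforth MCS, bound the size of the support $\Xi$ of an optimal policy. If the Hessian of $W$ is constant, or is continuous and non-degenerate off a countable set, then $\dim_H\Xi$ is at most the largest number $\nu$ of its nonnegative eigenvalues. They use Hausdorff dimension because they cannot rule out that $\Xi$ is a fractal, although it is a manifold in each of their examples.

One might hope that better primitives would improve this bound to a structure theorem. Real analyticity is the main tool of MCS for finite signal spaces, and sets defined by finitely many polynomial conditions are finite unions of manifolds. We show that this hope fails, even when $g$ and $W$ are polynomials, the prior is uniform, and the optimum is unique.

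We start with dimension. With a scalar state, every real number in $[1,\nu)$ occurs. We complement this with a lower bound: in the same model, a uniquely optimal distribution of actions puts only atoms on sets of length zero.

We then show that far more than the dimension can be prescribed. By adjusting finitely many coefficients, one can make a fixed polynomial of the posterior moments equal to any almost everywhere continuous function, with values in $[0,1]^k$, of the posterior mean.

Finally, we obtain fractals and universality for quadratic payoffs, at the cost of a high-dimensional state. There the unique optimal design is deterministic.

The literature mostly identifies regular behavior. When only the mean of a scalar state matters, extreme solutions consist of full revelation and countably many atoms (Kleiner, Moldovanu and Strack, 2021; Arieli et al., 2023). For several moments, Dworczak and Kolotilin (2024), Kleiner et al. (2024) and Wang (2026) describe optimal or extreme solutions through convex partitions. Our lower bound uses the two-sided perturbations familiar from this work, together with a new quantitative estimate. Tamura (2018) and Kramkov and Sîrbu (2023) treat quadratic payoffs, and Malamud and Schrimpf (2021) develop the view of $\Xi$ as an optimal information manifold. We know of no earlier persuasion problem with analytic primitives whose solution has non-integer dimension.

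The closest example comes from transport theory. Gladkov, Kolesnikov and Zimin (2018, 2020) show that a transport problem with cost $xyz$ and uniform two-dimensional marginals has a unique solution, supported on the Sierpiński tetrahedron, a fractal of dimension two. Our universality theorem is in the spirit of Boldrin and Montrucchio (1986) on optimal growth, and especially of Cooper, Král' and Martins (2018) on graph limits. From the latter we take the idea of storing an arbitrary object in the digits of a real number. We also use the functional equations of Barnsley (1986), a covering argument of McMullen (1984), and the link between quadratic forms and cliques found by Motzkin and Straus (1965).

## 2 The Model

The state space $\Omega\subset\mathbb R^L$ is a bounded open box. The prior $\mu_0$ is uniform unless we say otherwise. Given a polynomial map $g:\mathbb R^L\to\mathbb R^M$, receiver $m$ has utility $-(a_m-g_m(\omega))^2$. A posterior $\mu$ therefore induces the action profile $a(\mu)=\int g\,d\mu$.

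**Definition 1.** A *design* is a distribution $\tau$ over posteriors with $\int\mu\,d\tau(\mu)=\mu_0$. It is *optimal* if it maximizes $\int W(a(\mu))\,d\tau(\mu)$. Its *action law* is the distribution of $a(\mu)$, and $\Xi$ is the support of this law. A design is *pure* if the action is almost surely a function of the state. We call that function a *policy*.

A support can be large because of limit points that are almost never reached. The following notion excludes this.

**Definition 2.** A probability measure is *$s$-dimensional* if its support has Hausdorff dimension $s$ and every Borel set of positive measure has Hausdorff dimension at least $s$.

The *scalar model* is the case $\Omega=(0,1)$ and $g(\omega)=(\omega,\omega^2,\dots,\omega^M)$.

## 3 The Dimension of an Optimal Design

**Theorem 3 (Fractal designs).** *Let $\nu\ge2$ be an integer and let $s\in[1,\nu)$. There are $M>\nu$ and polynomials $P_{\nu+1},\dots,P_M$ such that the scalar model with*
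$$W(a)=-\sum_{m=\nu+1}^M\big(a_m-P_m(a_1,\dots,a_\nu)\big)^2\tag{1}$$
*has exactly one optimal design, and its action law is $s$-dimensional.*

The Hessian of (1) equals $-2I$ in the last $M-\nu$ variables. Hence it has at most $\nu$ nonnegative eigenvalues at every point.

**Example 4.** The same construction gives a payoff (1) with $\nu=2$ and the following solution. The posterior mean is uniform on an interval. If $x\in[0,1]$ is the rescaled posterior mean, the posterior variance equals a polynomial in $x$ plus a nonzero multiple of Takagi's nowhere differentiable function $\sum_{n\ge0}2^{-n}\operatorname{dist}(2^nx,\mathbb Z)$.

The restriction $s\ge1$ cannot be removed.

**Theorem 5 (A lower bound).** *In the scalar model, let the prior have any bounded density. Let $\rho$ be an extreme point of the convex set of action laws. Then the restriction of $\rho$ to any Borel set of zero one-dimensional Hausdorff measure is purely atomic.*

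A uniquely optimal action law is extreme. For $W(a)=-|a|^2$ it is a point mass. Theorems 3 and 5 therefore give a complete list.

**Corollary 6.** *There is a scalar model with a polynomial payoff whose optimal action law is unique and $s$-dimensional if and only if $s=0$ or $s\ge1$.*

The design in Theorem 3 randomizes. Thus the existence of a pure optimum asserted by MCS fails in the generality stated there, even for polynomial primitives. Kolotilin, Corrao and Wolitzky (2023) already give an example in which an atomless prior does not remove the need to randomize. The next result places our examples under the exact hypotheses of the dimension bound of MCS.

**Proposition 7.** *Let $\nu\ge2$ and $s\in[1,\nu)$. On $\Omega=(0,1)^2$ there are polynomials $g,W$ such that the Hessian of $W$ is everywhere non-degenerate with exactly $\nu$ positive eigenvalues, all optimal designs are pure and induce the same policy, and the action law is $s$-dimensional.*

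Non-degeneracy is obtained here by adding $\nu$ receivers with $g_m\equiv0$.

## 4 Universality

**Theorem 8 (A universal family).** *For each $k\ge1$ there are $M$, a polynomial $W(a;\theta)$ on $\mathbb R^M\times\mathbb R^{k+3}$, and a polynomial map $\pi:\mathbb R^M\to\mathbb R^k$ with the following property. For every Borel map $\Phi:[0,1]\to[0,1]^k$ that is continuous almost everywhere, there is $\theta\in[-1,1]^{k+3}$ such that:*

- *the scalar model with payoff $W(\cdot\,;\theta)$ has exactly one optimal design;*
- *under this design, a fixed affine function $x$ of the posterior mean is uniform on $[0,1]$, and $\pi(a)=\Phi(x)$ almost surely.*

*In particular, every probability measure on $[0,1]^k$ is the law of $\pi(a)$ for some $\theta$, and every nonempty compact subset of $[0,1]^k$ equals $\pi(\Xi)$ for some $\theta$.*

The number of moments and the degree of the payoff depend only on $k$.

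## 5 Quadratic Payoffs

For a quadratic payoff, $g(\omega)=\omega$ and an elliptical prior, MCS find a linear optimal policy. With polynomial $g$, a quadratic payoff gives no such regularity.

**Theorem 9.** *Consider problems in which $\Omega=(0,1)^L$, the map $g$ lists all monomials up to some degree, and $W(a)=a^\top Ha$.*

1. *There is $s_0$ such that, for every real $s\ge s_0$, some such problem has exactly one optimal design, this design is pure, and its action law is $s$-dimensional.*
2. *For each $k$, one can fix $L$, $g$ and a semialgebraic map $\pi$ so that the following holds. For every probability measure on $[0,1]^k$, there is $H$ for which the optimal design is unique and pure, and $\pi(a)$ has that law.*

All our examples require exact coefficients and a non-linear $g$. We make no claim about generic payoffs, about $g(\omega)=\omega$, or about the endpoint $s=\nu$ in Theorem 3.

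## 6 The Structure of the Examples

In each example, the sender's payoff is maximized on a finite-dimensional family of posteriors. Among designs that use only these posteriors, Bayes plausibility becomes a system of functional equations. We choose the system so that it has one solution, even when the unknown function is allowed to be random.

Fix an integer $b\ge2$ and put $\psi_i(x)=(x+i)/b$ for $i=0,\dots,b-1$. A *gauge* is a continuous even function $\Gamma$ with $\Gamma(0)=0$ that is strictly increasing on $[0,\infty)$.

**Definition 10.** A *link* is a tuple $(A;B_0,\dots,B_{b-1})$ of polynomials in $(x,f)\in\mathbb R\times\mathbb R^d$. A *recursion* is a finite list of links. For a bounded Borel map $f^*:[0,1]\to\mathbb R^d$ and a polynomial $P$, write $P^*(y)=P(y,f^*(y))$. We call $f^*$ a *solution* if
$$A^*(\psi_i(y))=B_i^*(y)\quad\text{for all links, all }i,\text{ and a.e. }y.\tag{2}$$
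Given a gauge $\Gamma$ and a bounded random vector $(x,f)$ with $x$ uniform on $[0,1]$, put
$$\operatorname{dev}_P(y)=E\big[\Gamma\big(P(x,f)-P^*(x)\big)\,\big|\,x=y\big].$$
The solution is *rigid* if, for any such gauge and random vector, the identities
$$\operatorname{dev}_A(\psi_i(y))=\operatorname{dev}_{B_i}(y)\quad\text{for all links, all }i,\text{ and a.e. }y\tag{3}$$
imply $f=f^*(x)$ almost surely.

**Lemma 11.** *Let $\lambda\in(0,1)$ and let $h_0,\dots,h_{b-1}:\mathbb R\to\mathbb R^k$ be polynomial maps. The recursion with links $A=f_l$, $B_i=\lambda f_l+h_{i,l}(x)$, for $l=1,\dots,k$, has a rigid solution $f^*$.*

*Suppose also that $b=2^q$ with $q>k$, that $1/b\le\lambda<1/2$, and that the $h_i$ are constants taking each value in $\{0,1\}^k$ equally often. Put*
$$s=1-\frac kq+\frac{k\log2}{\log(1/\lambda)}.\tag{4}$$
*Then, for $r\in(0,1)$, the law of $(x,f^*(x))$ gives mass $O(r^s)$ to each ball of radius $r$, and its support is covered by $O(r^{-s})$ such balls. In particular, it is $s$-dimensional.*

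**Lemma 12.** *For each $k$ there is a recursion with $b=2$, depending polynomially on $\theta\in\mathbb R^{k+3}$ and with a distinguished block of variables $u\in\mathbb R^k$, that has the following property. For every $\Phi$ as in Theorem 8, there is $\theta\in[-1,1]^{k+3}$ for which the recursion has a rigid solution with $u^*=\Phi$. This solution is bounded by a constant depending only on $k$.*

Appendix A proves these lemmas. Appendices B and D turn rigid solutions into uniquely optimal designs. Appendix C proves the lower bound.

# Appendix

## A Recursions: Proofs

**Proof of Lemma 11.** Let $x_1,x_2,\dots$ be the base-$b$ digits of $x$, and let $\{\cdot\}$ denote the fractional part. Then
$$f^*(x)=\sum_{n\ge1}\lambda^{n-1}h_{x_n}(\{b^nx\})$$
satisfies (2). Suppose that (3) holds and put $Y=f_l-f_l^*(x)$. Integrating over $y$ and averaging over $i$ gives $E\,\Gamma(Y)=E\,\Gamma(\lambda Y)$. Hence $Y=0$ almost surely, which proves rigidity.

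For the second part, fix $n\ge1$ and define $n'$ by $b^{-n'}\le\lambda^n<b^{1-n'}$. Since $\lambda\ge1/b$, we have $n'\le n$. A *cell* is a set of $x$ obtained by fixing the digits $x_1,\dots,x_{n'}$ and the vectors $h_{x_{n'+1}},\dots,h_{x_n}$. Each cell has measure
$$b^{-n'}2^{-k(n-n')}=b^{-n'(1-k/q)}\,2^{-kn}\asymp\lambda^{ns}.$$
Its image under $x\mapsto(x,f^*(x))$ has diameter $O(\lambda^n)$. This gives the covering estimate.

If the sequences $(h_{x_j})$ of two points first differ at an index $j\le n$, then their values of $f^*$ differ by at least
$$\lambda^{j-1}\Big(1-\frac{\lambda}{1-\lambda}\Big)\ge c\lambda^n$$
for a constant $c\in(0,1)$. A set of diameter less than $c\lambda^n$ therefore determines $h_{x_1},\dots,h_{x_n}$ and allows at most $b+1$ choices of $(x_1,\dots,x_{n'})$. It meets the images of at most $b+1$ cells, which gives the mass estimate. The mass distribution principle now gives the last claim. Q.E.D.

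**Proof of Lemma 12.** The variables are $t,e\in\mathbb R$, $\varphi,u\in\mathbb R^k$, and $v=(c,\xi,r,\eta)\in\mathbb R^3\times\mathbb R^k$. The links are
$$(t;\ t,\ x),\qquad(v_l;\ 2v_l^2-1,\ \theta_l),\qquad(\varphi_l;\ \varphi_l,\ u_l),\qquad(0;\ P,\ P),$$
where $l$ runs over the relevant coordinates and
$$P=r^2|\varphi-\eta|^2-e\big((t-\xi)^2+c^2\big).$$

Put $X_N(y)=2^{-N-1}(1+y)$ for $N\ge0$ and $y\in[0,1)$. The ranges of these maps partition $(0,1)$. Moreover, $X_0=\psi_1$ and $X_{N+1}=\psi_0\circ X_N$. Let $v^N$ be the $N$-th iterate of $\theta$ under the coordinatewise map $v_l\mapsto2v_l^2-1$. At the point $X_N(y)$, set
$$t^*=y,\qquad v^*=v^N,\qquad\varphi^*=\Phi(y),$$
and define $e^*$ by $P^*=0$. Set $u^*=\Phi$. This satisfies (2), provided that we choose $\theta$ so that $e^*$ is well defined and bounded.

*Step 1: the choice of $\theta$.* For each integer $m\ge4$ and each continuity point $y_0$ of $\Phi$, choose $\delta=2^{-p}$, with $p\ge0$ an integer, such that $|\Phi(y)-\Phi(y_0)|\le2^{-m}$ whenever $|y-y_0|\le\delta$. Put $G=m+p$. For each $m$, countably many of the intervals $|y-y_0|<2^{-G}$ cover the continuity points. List the selected data, for all $m$ together, as $(y_j,\delta_j,m_j,G_j)_{j\ge1}$. Put $N_1=0$ and $N_{j+1}=N_j+G_j$.

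A coordinate of $v$ that starts at $\cos2\pi\beta$ equals $\cos(2\pi2^N\beta)$ at time $N$. The binary digits of $\beta$ in positions $N_j+1,\dots,N_{j+1}$ can thus place it within $7\cdot2^{-G_j}$ of any target in $[-1,1]$ at time $N_j$, whatever the other digits are. Use this to make $(\xi,r,\eta)$ at time $N_j$ approximate $(y_j,\delta_j,\Phi(y_j))$ to that accuracy in each coordinate. Since $m_j\ge4$, we then have $\delta_j/2\le r\le2\delta_j$.

For the coordinate $c$, take $\beta=\sum_j2^{-N_j-2}$. At time $N_j$,
$$\{2^{N_j}\beta\}-\tfrac14\in\big[2^{-G_j-2},\ \tfrac{16}{15}\,2^{-G_j-2}\big].$$
At time $N_j+1$, the fractional part is within $1/30$ of $1/2$. At all remaining times it is at most $2/15$. Consequently,
$$2^{-G_j}\le|c|\le2\cdot2^{-G_j}\ \text{ at time }N_j,\qquad|c|\ge\tfrac12\ \text{ at times outside }\{N_j\}.$$

*Step 2: boundedness.* At times outside $\{N_j\}$ we have $0\le e^*\le16k$. For every $y\in[0,1]$,
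$$\delta_j|\Phi(y)-\Phi(y_j)|\le2^{-G_j}+\sqrt k\,|y-y_j|.$$
At time $N_j$ this gives $r|\Phi(y)-\eta|\le C_k(|c|+|y-\xi|)$. Hence $e^*\le2C_k^2$.

*Step 3: rigidity.* Suppose that (3) holds. Induction on $N$ in the first two groups of links gives $t=t^*(x)$ and $v=v^*(x)$ almost surely. The last link gives $P=0$ almost surely. The third group, with $i=0$, shows that for almost every $y$ the number
$$D_l(y)=\operatorname{dev}_{\varphi_l}(X_N(y))$$
does not depend on $N$.

Let $y$ be a continuity point outside a suitable null set. Given $m\ge4$, choose $j$ with $m_j=m$ and $|y-y_j|<2^{-G_j}$. Conditionally on $x=X_{N_j}(y)$,
$$|t-\xi|\le8\cdot2^{-G_j},\qquad|c|\le2\cdot2^{-G_j},\qquad r\ge\delta_j/2.$$
Since $e$ is bounded, $P=0$ implies $|\varphi-\eta|\le C2^{-m}$, with $C$ independent of $m$. The same holds for $\varphi^*$. Thus $D_l(y)\le\Gamma(2C2^{-m})$ for every $m$, and $\varphi=\varphi^*(x)$ almost surely.

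The third group with $i=1$ now gives $u=\Phi(x)$. Finally, $P=0$ and $c\ne0$ determine $e$. Q.E.D.

## B The Scalar Model: Proofs

Fix a recursion with a rigid solution $f^*$, and call $\ell=(x,f)\in\mathbb R^{1+d}$ a *label*. For each link and each $p\in\{1,2\}$, define the *flux*
$$J=A(\ell)^p\delta_x-\frac1b\sum_iB_i(\ell)^p\delta_{\psi_i(x)}.$$

Assign to each flux an integer *order* $r\ge2$ and a block of $r+1$ consecutive integers $j_0,\dots,j_0+r$. Arrange the blocks so that they partition $\{1,\dots,N-2\}$, which defines $N$. Within a block, put
$$\gamma_{j_0+t}=\varepsilon(-1)^{r-t}\binom rt,\qquad t=0,\dots,r.$$
Using the link and exponent of the block that contains $j$, put
$$\alpha_j=\tfrac12+\gamma_jA^p,\qquad\beta_{ji}=\tfrac12-\gamma_jB_i^p.$$
Choose $\varepsilon>0$ so small that all $\alpha_j^*$ and $\beta_{ji}^*$ take values in $(0,1)$. Define a signed measure $\sigma_\ell$ by
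$$N\sigma_\ell=\delta_x+\delta_{N-1+x}+\sum_{j=1}^{N-2}\Big(\alpha_j(\ell)\,\delta_{j+x}+\frac1b\sum_i\beta_{ji}(\ell)\,\delta_{j+\psi_i(x)}\Big).\tag{5}$$
Let $n$ be the number of Dirac masses in (5), and put $M=2n$. Let $\mathbf m(\ell)$ be the vector of the first $M$ moments of $\sigma_\ell$. It is a polynomial in $\ell$.

Let $\Delta$ be the forward difference in $t$. The terms of one block that involve $\gamma$ contribute
$$\frac\varepsilon N\int\Delta^r(j_0+t)^m\,dJ(t)\tag{6}$$
to the $m$-th moment. The integrand vanishes for $m<r$ and has degree exactly $m-r$ otherwise. In particular, $\sigma_\ell$ has mass one, and its mean is a strictly increasing affine function of $x$.

**Lemma 13.** *Suppose that each variable $f_l$ is one of the polynomials $A$ or $B_i$ of some link, and that there is a polynomial map $\Lambda$ with $\Lambda(\mathbf m(\ell))=\ell$ for all $\ell$. Let $\Omega=(0,N)$, $g=(\omega,\dots,\omega^M)$, and*
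$$W(a)=-|a-\mathbf m(\Lambda(a))|^2.$$
*Then the only optimal design is the law of $\sigma_{(x,f^*(x))}$, with $x$ uniform on $[0,1]$.*

**Proof.** The proposed posteriors are probability measures. Their average, multiplied by $N$, has density $1$ on the first and last unit intervals. At $j+\psi_i(y)$ it has density $\alpha_j^*(\psi_i(y))+\beta_{ji}^*(y)$, which equals $1$ by (2). So they form a design. Its payoff is zero, and $W\le0$, so it is optimal.

Now take any optimal design. Almost every posterior $\mu$ satisfies $a(\mu)=\mathbf m(\ell)$ with $\ell=\Lambda(a(\mu))$. Let $t_1,\dots,t_n$ be the locations in (5). Then
$$\int\prod_{l=1}^n(\omega-t_l)^2\,d\mu=\int\prod_{l=1}^n(\omega-t_l)^2\,d\sigma_\ell=0.$$
Hence $\mu$ is carried by these locations, and Lagrange interpolation gives $\mu=\sigma_\ell$.

If $x<0$, then $x$ is strictly the leftmost location in (5) and has mass $1/N$. This is impossible. If $x>1$, the same argument applies to the rightmost location $N-1+x$. Thus $x\in[0,1]$. Only the term $\delta_x$ can then charge $(0,1)$, so Bayes plausibility makes $x$ uniform.

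For all but finitely many $x$, the locations are distinct. Hence $\alpha_j,\beta_{ji}\ge0$ almost surely. Since $\gamma$ takes both signs in each block, all $A(\ell)$ and $B_i(\ell)$ are bounded, and so is $f$.

Bayes plausibility on $(j,j+1)$ now reads
$$E[A^p\mid x=\psi_i(y)]=E[B_i^p\mid x=y]\quad\text{for a.e. }y.$$
This holds for all links and for $p=1,2$. Expanding the square and using (2), we obtain (3) with $\Gamma(t)=t^2$. Rigidity gives $f=f^*(x)$. Q.E.D.

Rescaling $(0,N)$ to $(0,1)$ multiplies each moment by a constant, and the proof uses only the sign and the zero set of $W$. So the lemma applies to the scalar model. The design randomizes because $0<\alpha_j^*<1$.

**Proof of Theorem 3 and Example 4.** Use Lemma 11 with $k=\nu-1$. As $\lambda$ runs through $[2^{-q},1/2)$, the number (4) runs through $[1,\nu-k/q)$. We can therefore choose $q$ and $\lambda$ to obtain the given $s$.

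Give order $l+1$ to the flux of link $l$ with $p=1$, and order $\nu+1$ to all fluxes with $p=2$. The former depends only on $(x,f_l)$ and has total mass $(1-\lambda)f_l-b^{-1}\sum_ih_{i,l}(x)$. By (6),
$$\mathbf m_{l+1}(\ell)=c_lf_l+(\text{a polynomial in }x,f_1,\dots,f_{l-1}),\qquad c_l\ne0.$$
Thus $\ell\mapsto(\mathbf m_1,\dots,\mathbf m_\nu)$ is a bijection of $\mathbb R^\nu$ with a polynomial inverse. Let $\Lambda$ be this inverse, applied to $(a_1,\dots,a_\nu)$. The payoff of Lemma 13 then has the form (1).

The optimal action is $\mathbf m(x,f^*(x))$. Since $\mathbf m$ is bi-Lipschitz on bounded sets, its law is $s$-dimensional.

For Example 4, take instead $k=1$, $b=2$, $\lambda=1/2$, $h_0(x)=x/2$ and $h_1(x)=(1-x)/2$. Then $f^*$ is Takagi's function. Q.E.D.

**Proof of Proposition 7.** Start from the problem just constructed, on $(0,N)$, and add an independent uniform coordinate $\omega_2\in(0,1)$. Form $\sigma'_\ell$ from (5) by multiplying the first two terms by $1/2$, the term at $j+x$ by $\alpha_j/2$, and the term at $j+\psi_i(x)$ by $1-\beta_{ji}/2$.

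For $0\le m<n$, add a receiver with moment $\omega_1^m\omega_2$. Subtract from $W$ the squared difference between this receiver's action and $\int t^m\,d\sigma'_{\Lambda(a)}(t)$. The payoff still has the form (1).

Consider the signal that reports $x$ on the union of the segments
$$\{x,\,N-1+x\}\times(0,1),\qquad\{j+x\}\times(0,\alpha_j^*(x)),\qquad\{j+\psi_i(x)\}\times(1-\beta_{ji}^*(x),1).$$
By (2), these sets partition the state space up to a null set. The signal earns zero and is optimal.

In any optimal design, the $\omega_1$-marginals of the posteriors form the design of Lemma 13. Given $\omega_1=j+\psi_i(y)$, with $1\le j\le N-2$, the label has $x=\psi_i(y)$ with probability $\alpha=\alpha_j^*(\psi_i(y))$, and $x=y$ otherwise. By interpolation, the new moments force the mean of $\omega_2$ on the first event to be $\alpha/2$. An event of probability $\alpha$ on which a uniform variable has mean $\alpha/2$ must be $\{\omega_2<\alpha\}$, up to a null set. So every optimal design induces the policy above. Its action is a polynomial in the label with a polynomial left inverse, so the action law is $s$-dimensional.

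Finally, add $\nu$ receivers with $g\equiv0$ and actions $\tilde a$, and add $\sum_{m\le\nu}a_m\tilde a_m$ to $W$. The payoff of each design is unchanged. The Hessian becomes
$$\begin{pmatrix}*&*&I_\nu\\ *&-2I&0\\ I_\nu&0&0\end{pmatrix}.$$
It is invertible for all values of the starred blocks. Deforming these blocks to zero shows that it has exactly $\nu$ positive eigenvalues. Rescaling $\omega_1$ completes the proof. Q.E.D.

**Proof of Theorem 8.** Let $f_1,\dots,f_d$ be the variables of Lemma 12. Add variables $\tilde f_l$ and links $(\tilde f_l;\,f_l,\,f_l)$. The solution extends by $\tilde f_l^*(\psi_i(y))=f_l^*(y)$. It remains rigid, because the old links force $f=f^*(x)$ and the new ones then force $\tilde f=\tilde f^*(x)$.

Give order $3l-1$ to the flux
$$J_l=\tilde f_l\,\delta_x-\tfrac12f_l\big(\delta_{x/2}+\delta_{(x+1)/2}\big),$$
and order $3d+2$ to all other fluxes. A direct computation gives
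$$f_l=4(1-2x)\int(t-x)\,dJ_l(t)-16\int(t-x)^2\,dJ_l(t),\qquad\tilde f_l=f_l+J_l(\mathbb R).$$
By (6), once $x$ and $J_1,\dots,J_{l-1}$ are known, the moments of $\sigma_\ell$ of orders $3l-1$, $3l$, $3l+1$ determine those of $J_l$ of orders $0,1,2$. They do so through an invertible triangular system with constant coefficients. Induction on $l$ yields a polynomial left inverse $\Lambda$ of $\mathbf m$ that does not involve $\theta$.

The bound in Lemma 12 lets us choose $\varepsilon$ depending only on $k$. Lemma 13 then provides $W(a;\theta)$, and we let $\pi$ be the $u$-block of $\Lambda$.

For the last assertion, take a continuous surjection $S:[0,1]\to[0,1]^k$. Push a given probability measure forward by the Borel right inverse $z\mapsto\min S^{-1}(z)$, and let $F$ be the quantile function of the result. Then $\Phi=S\circ F$ has the given law and is continuous off a countable set. Since $\Xi$ is compact, $\pi(\Xi)$ is the support of that law. Every nonempty compact set is the support of some probability measure. Q.E.D.

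## C The Lower Bound: Proof

**Proof of Theorem 5.** Let the design $\tau$ induce $\rho$, and let $D$ bound the prior density. Suppose that a Borel set $Z$ has $\mathcal H^1(Z)=0$ and $\rho(Z)>0$, and contains no atom of $\rho$. Put $n=\lceil M/2\rceil$.

*Step 1: posteriors with small support do not contribute.* For $l\le n$, consider the map
$$(t_1,\dots,t_l,w_1,\dots,w_l)\mapsto\Big(\sum_iw_it_i^m\Big)_{m=0}^{2l-1},$$
defined for distinct points $t_i$ and positive weights $w_i$. Its Jacobian is invertible by Hermite interpolation, so preimages of $\mathcal H^1$-null sets are $\mathcal H^1$-null. Since $2l-1\le M$, all posteriors with at most $n$ support points and with $a(\mu)\in Z$ are carried by one Lebesgue-null set. By Bayes plausibility, they have $\tau$-probability zero.

Hence there are disjoint closed intervals $I_0,\dots,I_n$ and $\eta>0$ such that
$$\mathcal E=\{\mu:\ a(\mu)\in Z,\ \mu(I_i)\ge\eta\text{ for all }i\}$$
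has positive probability.

*Step 2: an event of probability $p$ allows changes of order $p$ in the action.* Let $h$ be a polynomial of degree at most $M$ whose coefficient vector has norm one. Since $M\le2n$, it cannot have a double zero in each $I_i$. By compactness, there is $c>0$, independent of $h$, such that $|h|+|h'|\ge2c$ throughout one of these intervals. For $t\le c$, the part of that interval where $|h|<t$ has at most $2M+1$ components, and $|h'|\ge c$ on each. Its length is therefore at most $Ct$.

Let $\mathcal E'\subset\mathcal E$ have probability $p>0$, and let $\bar\mu$ be the average posterior on $\mathcal E'$. Its density is at most $D/p$, and $\bar\mu(I_i)\ge\eta$. Taking $t=p\min\{c,\eta/(2CD)\}$ gives
$$\int|h|\,d\bar\mu\ge t\eta/2=c_1p,$$
with $c_1>0$ independent of $h$ and $\mathcal E'$. The left side is the support function of the compact convex set
$$\Big\{\int\xi\cdot(1,g)\,d\bar\mu:\ |\xi|\le1\Big\}\subset\mathbb R^{M+1}.$$
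This set thus contains the ball of radius $c_1p$ about the origin. So there are functions $\xi_1,\dots,\xi_M$ with
$$|\xi_m|\le\frac1{c_1p},\qquad\int\xi_m\,d\bar\mu=0,\qquad\int\xi_m\,g\,d\bar\mu=e_m,$$
where $e_m$ is the $m$-th basis vector.

*Step 3: the perturbation.* Cover $Z$ by countably many Borel sets whose diameters sum to less than $c_1\tau(\mathcal E)/M$. One of them, $U$, satisfies $\operatorname{diam}U<c_1p/M$, where $p$ is the probability of $\mathcal E'=\mathcal E\cap\{a(\mu)\in U\}$. Apply Step 2 to this event and put $\bar a=a(\bar\mu)$. For $a\in U$,
$$\mu_a=\Big(1+\sum_m(a_m-\bar a_m)\xi_m\Big)\bar\mu$$
is a probability measure that induces the action $a$.

Let $\rho'$ be the image of $\tau|_{\mathcal E'}$ under $a(\cdot)$. It is nonzero and atomless. So there is a nonzero $\chi\in L^\infty(\rho')$ with $|\chi|\le1$ and $\int\chi\cdot(1,a)\,d\rho'=0$. Replace $\tau|_{\mathcal E'}$ by the image of $(1\pm\chi)\rho'$ under $a\mapsto\mu_a$. Since $\mu_a$ is affine in $a$, both replacements integrate to $p\bar\mu$. We obtain two designs with action laws $\rho\pm\chi\rho'$, contradicting extremality. Q.E.D.

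## D Quadratic Payoffs: Proof

**Proof of Theorem 9.** Fix a recursion with a rigid solution $f^*$. Labels are now $\ell=(x,f,w,z)\in\mathbb R^{d+3}$. A label is *true* if $x,w,z\in[0,1]$ and $f=f^*(x)$. We work on a box, which can be rescaled to a cube.

*Step 1: a graph on the state space.* Let $N-2$ be twice the number of links. Give each link two of the indices $j\in\{1,\dots,N-2\}$. Put $z_j=z$ for one of them and $z_j=1-z$ for the other. For $i=0,\dots,b-1$, define the *link points*
$$\Big(j+x,\ \psi_i(w),\ \frac{z_j}2+\kappa A\Big),\qquad\Big(j+\psi_i(x),\ w,\ \frac{1+z_j}2+\kappa B_i\Big),$$
where $\kappa>0$ is fixed below. For $j\in\{0,N-1\}$, define the *anchor points*
$$\Big(j+x,\ \psi_i(w),\ \frac z2\Big),\qquad\Big(j+x,\ \psi_i(w),\ \frac{1+z}2\Big).$$
List these $n=2bN$ points as $T_1(\ell),\dots,T_n(\ell)$, with $T_1=(x,w/b,z/2)$.

Put
$$\iota(\ell)=\big(\tfrac14,\ \delta\ell,\ \sqrt2\,\delta\ell\big)\in\mathbb R^{2d+7},$$
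with $\delta>0$ so small that $|\iota(\ell)|_\infty<1$ for true labels. The value of $\iota(\ell)$ modulo $1$ determines $\ell$. Take any integer $D\ge n(2d+7)$ and fix $n$ disjoint blocks of $2d+7$ coordinates in $\mathbb R^D$. Let $\iota_p(\ell)\in\mathbb R^D$ equal $\iota(\ell)$ on block $p$ and zero elsewhere.

The state is $\omega=(\omega^0,\zeta)\in\Omega=\Omega_0\times(0,1)^D$, where $\Omega_0=(0,N)\times(0,1)^2$. We say that $\omega$ has *type* $(p,\ell)$ if $\omega^0=T_p(\ell)$. For link points, we allow the third coordinates to differ by $-1$, $0$ or $1$. Two states $\omega,\omega'\in\bar\Omega$ are *adjacent* if, for some $\ell$ and some $p\ne q$, they have types $(p,\ell)$ and $(q,\ell)$, and
$$\zeta-\zeta'-\iota_p(\ell)+\iota_q(\ell)\in\{-1,0,1\}^D.\tag{7}$$
Adjacency is symmetric and irreflexive. Condition (7) determines the triple $(p,q,\ell)$ and implies $|\ell|_\infty\le2/\delta$. Choose $\kappa$ so that $\kappa|A|$ and $\kappa|B_i|$ are at most $1/4$ on this range of labels.

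Once $p$, $q$ and the finitely many integer shifts are fixed, (7) makes $\ell$ an affine function of $\zeta-\zeta'$. The remaining conditions are then polynomial equations. Taking a product of sums of squares and symmetrizing, we find a symmetric polynomial $Q\ge0$ whose zeros in $\bar\Omega^2$ are exactly the adjacent pairs.

*Step 2: cliques.* Let $\omega,\omega',\omega''$ be pairwise adjacent. Let $(p,q,\ell)$, $(p',q',\ell')$ and $(p'',q'',\ell'')$ be the triples of $(\omega,\omega')$, $(\omega,\omega'')$ and $(\omega',\omega'')$. The first coordinates of the blocks give
$$e_{p'}-e_{q'}-e_p+e_q\equiv e_{p''}-e_{q''}\pmod4.$$
The two sides differ by at most $3$ in each entry, so they are equal. Hence exactly one of $p=p'$ and $q=q'$ holds. The shared block of $\zeta'-\zeta''$ must vanish modulo $1$, so $\ell=\ell'$.

Now fix a member $\omega$ of a clique. Its triples with the other members have a common label. Their pairs $(p,q)$ are distinct, and any two agree in one entry. So either all have the same $p$ or all have the same $q$. In both cases the clique has at most $n$ members.

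If it has $n$ members, a common $q$ is impossible. Indeed, $\omega$ would have type $(p,\ell)$ for every $p\ne q$, whereas the anchor points are distinct. Thus an $n$-clique consists of states $\omega_1,\dots,\omega_n$ with
$$\omega_p\text{ of type }(p,\ell),\qquad\zeta_p\equiv\zeta_0+\iota_p(\ell)\pmod1,\tag{8}$$
for a unique $\ell$ and $\zeta_0\in[0,1)^D$. Conversely, for a true label and any $\zeta_0$, reducing $\zeta_p$ and the third coordinates of the link points modulo $1$ gives an $n$-clique.

*Step 3: the payoff.* By compactness and Step 2, for small $\varepsilon>0$ the relation $U=\{Q<\varepsilon\}\subset\bar\Omega^2$ misses the diagonal and has no clique of size $n+1$. Let $\Delta_p$ be the first coordinate of block $p$ of $\zeta-\zeta'$, and put
$$K_0=\prod_{p=1}^n\big(1-16\Delta_p^2\big)^2\big(1-\tfrac{16}9\Delta_p^2\big)^2.$$
This polynomial is nonnegative, vanishes on adjacent pairs, and equals $1$ on the diagonal. On $\bar\Omega^2$ it is at least $1-C|\omega-\omega'|^2$ for some $C>0$. Define
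$$K=K_0+\frac{2C}\varepsilon\,|\omega-\omega'|^2\,Q.$$
Then $K\ge\mathbf 1_{U^c}$, with equality exactly on the diagonal and on adjacent pairs.

Turán's theorem says that a graph on $m$ vertices with no clique of size $n+1$ has at most $(1-1/n)m^2/2$ edges. Apply it to $m$ independent draws from a probability measure $\mu$ on $\bar\Omega$, take expectations, and let $m\to\infty$. This gives
$$\iint K\,d\mu\,d\mu\ \ge\ (\mu\otimes\mu)(U^c)\ \ge\ \frac1n.$$
If the left side equals $1/n$, then $\mu\otimes\mu$ is carried by the closed set of equal or adjacent pairs. So the support of $\mu$ is a clique. The left side is then the sum of the squares of at most $n$ weights. Hence the value $1/n$ is attained exactly by the uniform measures on $n$-cliques.

Let $g$ list all monomials of degree at most $\max\{\deg K,2n\}$, including the constant. There is a symmetric matrix $H$ with $a(\mu)^\top Ha(\mu)=-\iint K\,d\mu\,d\mu$.

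*Step 4: a pure optimal design.* Draw $(x,w,z,\zeta_0)$ uniformly, set $f=f^*(x)$, and use the uniform measure on the clique (8) as the posterior. Each map $(x,w,z)\mapsto\omega_p^0$ is injective and carries Lebesgue measure to $2b$ times Lebesgue measure on its image.

These images partition $\Omega_0$ up to a null set. This is clear for the anchor points. For the link points, fix the first two coordinates, with the first equal to $j+\psi_i(y)$. The third coordinate then covers two half-circles of $\mathbb R/\mathbb Z$, starting at $\kappa A^*(\psi_i(y))$ and at $\frac12+\kappa B_i^*(y)$. They are complementary by (2).

Each $\zeta_p$ is uniform and independent of the label, so the posteriors average to the prior. The design is optimal by Step 3. It is pure because almost every state determines $p$ and $(x,w,z)$, and then $\zeta_0$.

*Step 5: uniqueness.* By Steps 3 and 4, any optimal design uses only uniform measures on $n$-cliques. It therefore defines a bounded random label. The anchor points lie in $\bar\Omega_0$, which forces $x,w,z\in[0,1]$.

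The law of each $\omega_p$ is at most $n\mu_0$, so it is absolutely continuous. The point $T_1$ lies in $[0,1]\times[0,1/b]\times[0,1/2]$, and no other point of the clique enters the interior of this box. Bayes plausibility thus makes $(x,w,z,\zeta_1)$ uniform.

Fix a link index $j$ and a bounded Borel function $\chi$ that vanishes outside $(0,1)$. The function $\chi(\omega^0_{(1)}-j)\exp(2\pi\mathrm i\,\omega^0_{(3)})$ of the first and third coordinates of the state has prior mean zero. Hence
$$b\,E\big[\chi(x)\,e^{\pi\mathrm iz_j}e^{2\pi\mathrm i\kappa A}\big]=\sum_iE\big[\chi(\psi_i(x))\,e^{\pi\mathrm iz_j}e^{2\pi\mathrm i\kappa B_i}\big].$$
Add the identities for the two indices of the link, using $e^{\pi\mathrm iz}+e^{\pi\mathrm i(1-z)}=2\mathrm i\sin\pi z$. Let $\tilde E$ be the expectation under the equivalent probability with density $\frac\pi2\sin\pi z$. Under it, $x$ is still uniform, and we obtain
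$$\tilde E\big[e^{2\pi\mathrm i\kappa A}\mid x=\psi_i(y)\big]=\tilde E\big[e^{2\pi\mathrm i\kappa B_i}\mid x=y\big]\quad\text{for a.e. }y.$$

Multiply by $e^{-2\pi\mathrm i\kappa B_i^*(y)}$, use (2), and take real parts. This gives (3) for any gauge that equals $1-\cos2\pi\kappa t$ on $|t|\le1/(2\kappa)$. By the choice of $\kappa$, all deviations lie in this range. Rigidity gives $f=f^*(x)$ almost surely. The clique is then almost surely a fixed function of $(x,w,z,\zeta_1)$, whose law is known. So the optimal design is unique.

*Step 6: dimension.* Use Lemma 11 with $k=2$ and $q=4$. By varying $\lambda$, we can make the number (4) equal to any $s'\in[1,2]$, while $n$ and $d$ stay fixed. The law of $(\ell,\zeta_0)$ is the product of the law in Lemma 11 with a uniform law. It satisfies both estimates of that lemma with exponent $s'+2+D$.

Split the parameters $(\ell,\zeta_0)$ into finitely many pieces according to the integer shifts in (8). On each piece, the ordered clique is a polynomial function of the parameters, with an affine left inverse.

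The map from $n$ distinct points to the moments of their uniform measure is an immersion. Indeed, for a vector $v$, the polynomial
$$v\cdot(\omega-\omega_p)\prod_{q\ne p}|\omega-\omega_q|^2$$
has degree at most $2n-1$. Its gradient is a positive multiple of $v$ at $\omega_p$ and vanishes at the other points.

So, on each piece, the action is a Lipschitz and locally bi-Lipschitz function of the parameters. The action law is therefore $(s'+2+D)$-dimensional. Since $D$ is any sufficiently large integer, part 1 follows.

*Step 7: universality.* Use Lemma 12, with $\Phi$ chosen as at the end of the proof of Theorem 8. The numbers $n$, $D$, $\delta$, $\kappa$ and a bound on $\deg K$ can be chosen depending only on $k$. This fixes $L$ and $g$.

Consider the pairs $(a,\ell)$ such that $a$ is the moment vector of the uniform measure on points $\omega_1,\dots,\omega_n\in\bar\Omega$, and each pair $(\omega_p,\omega_q)$ with $p\neq q$ satisfies (7). By the Tarski–Seidenberg theorem, these pairs form a semialgebraic set. This set does not depend on $\theta$. The moments of degree at most $2n$ determine the points, and the points determine $\ell$, so the set is the graph of a function. Let $\pi$ be the $u$-block of that function, extended by zero. Under the optimal design, $\pi(a)=\Phi(x)$ with $x$ uniform, which proves part 2. Q.E.D.
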